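# Planning in Stochastic Potential Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-transitive stochastic potential game, each agent's reward is a common potential plus a term that depends only on the other agents' actions. Mguni et al. (2021) proposed solving such a game through its *dual MDP*, whose reward is the potential, but an optimal policy of this MDP need not be an equilibrium. We ask how close agents who observe only the states can come to being both optimal for the dual MDP and in equilibrium. For $N$ agents, diameter $D$ and discount factor $\gamma$, put $\delta=D(1-\gamma)$. We prove that the worst-case error is, up to logarithmic factors,
$$\min\{N^{1/4}\delta^{1/2},\ \delta^{1/3}\}.$$
Pure strategies attain this rate, with no mixing or identifiability assumption and no dependence on the numbers of states and actions. The cube-root guarantee can be made to hold after every history. The lower bound allows arbitrary memory and correlated randomisation.

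## 1 Introduction

Drivers on a road network and routers on a shared link usually see the load on the system, but not who caused it. An agent in such a system may be able to push the state, unnoticed, to where the others act in its favour. A joint plan for self-interested agents has to withstand this.

Mguni et al. (2021) study stochastic games (SGs) whose stage games have a potential and satisfy a condition called *state transitivity*. Their Theorem 1 asserts that maximising the discounted potential gives a Markov perfect equilibrium. Fardno and Zahedi (2024) gave a counterexample. The difficulty is the one above: an agent can steer the state in order to change what the others do.

We keep both assumptions on the rewards, and we keep the requirement that no agent reacts to another's action. We allow the agents to remember past states, and determine how patient they must be for the dual MDP to solve the game. Up to logarithms, error $\varepsilon$ requires an effective horizon of
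$$\frac1{1-\gamma}\ \approx\ D\,\min\Big\{\frac{\sqrt N}{\varepsilon^2},\ \frac1{\varepsilon^3}\Big\}$$
in the worst case, and this horizon suffices. Additional agents make the problem harder until there are about $\varepsilon^{-2}$ of them. Beyond that, their number matters at most logarithmically.

Our plans never identify a deviator. They make the part of each return that the potential misses almost constant over *all* state sequences, so that steering the state is pointless. The work lies in doing this cheaply when the optimal policy mixes arbitrarily slowly.

Sec. 2 reviews earlier work, and Sec. 3 gives the model and the main theorem. Secs. 4 and 5 construct the two plans that attain the rate. Sec. 6 describes the games that give the lower bound. Proofs are in the Appendix.

## 2 Related Work

Markov potential games require a potential for the value functions (Leonardos et al., 2022). Markov $\alpha$-potential games allow an error $\alpha$ in this requirement, which then enters the equilibrium guarantee (Guo et al., 2023; Etesami, 2026). These results concern Markov strategies, which cannot achieve vanishing error in our problem (Prop. 1).

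Folk theorems for SGs with public signals give exact equilibria and many payoffs (Fudenberg and Yamamoto, 2011; Hörner et al., 2011). They are limit statements for a fixed game, and they need rank conditions that make deviations statistically identifiable. We obtain one approximate equilibrium without such conditions, at a rate that is uniform over games.

Removing the gain from manipulation by fixing frequencies is the idea of quota mechanisms (Jackson and Sonnenschein, 2007). Escobar and Toikka (2013) extend it to exogenous Markov types, and our alarm in Sec. 5 is analogous to their test on reports. Cheung (2019) balances vector outcomes in communicating MDPs using lazily updated dual weights, and identifies the trade-off between switching and imbalance. There the transitions follow a fixed kernel, whereas our balance must survive a deviator's interference. Sec. 4 combines such weights with fixed share (Herbster and Warmuth, 1998) and a drift-plus-penalty argument (Neely, 2010).

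Sec. 5 borrows the idea of preserving a Gaussian law from online vector balancing (Liu, Sah and Sawhney, 2021) and from the bouncy particle sampler (Bouchard-Côté et al., 2018). We use it to balance an arbitrary stationary Markov chain with few restarts.

## 3 Stochastic Potential Games with Hidden Actions

**The game.** There are $N\ge2$ agents, a finite state set $\mathcal S$, a finite joint action set $\mathcal A=\prod_i\mathcal A_i$ and a transition kernel $P$. The potential condition of Mguni et al. says that $R_i-\phi$ does not depend on $a^i$. State transitivity, for the same $\phi$, says that it does not depend on $s$. Together they read
$$R_i(s,a)=\phi(s,a)+F_i(a^{-i}).$$
We call such a game an SPG and write $F(a)=(F_i(a^{-i}))_{i\le N}$. We choose units so that $\phi$ and every $F_i$ take values in $[0,1]$.

Returns are normalised with the weights $\rho_t=(1-\gamma)\gamma^t$:
$$v_i^\pi(s_0)=\mathbb E\sum_t\rho_tR_i(s_t,a_t),\qquad B^\pi(s_0)=\mathbb E\sum_t\rho_t\phi(s_t,a_t).$$
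The *dual MDP* is $(\mathcal S,\mathcal A,P,\phi)$, and $B^\star$ is its optimal value. We assume that it has diameter at most $D$, where $D\ge2$. That is, for each target state some stationary joint policy reaches it from every state in expected time at most $D$. Throughout,
$$T=\frac1{1-\gamma},\qquad \delta=\frac DT,\qquad \ell=\log(2NT),$$
and $c,C$ denote positive absolute constants that may change from line to line.

**Strategies.** An agent's strategy may depend on the states so far, its own past actions and a random seed. Seeds may be correlated across agents. Rewards and the other agents' actions are not observed. A *plan* is a map from state histories to joint actions, and hence a pure strategy profile.

**Definition 1.** The *error* of a profile $\pi$ at $s_0$ is
$$\operatorname{err}(\pi,s_0)=\max\Big\{B^\star(s_0)-B^\pi(s_0),\ \max_i\sup_{\pi_i'}\big[v_i^{\pi_i',\pi_{-i}}(s_0)-v_i^\pi(s_0)\big]\Big\}.$$
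A plan is *$\varepsilon$-perfect* if its continuation after every state history, including histories of probability zero, has error at most $\varepsilon$.

Let $\mathcal E(N,D,\gamma)$ be the supremum of $\inf_\pi\operatorname{err}(\pi,s_0)$ over all SPGs as above and all initial states. Our main result determines it up to logarithms.

**Theorem 1.** *There is an absolute $\delta_0>0$ such that, whenever $\delta\le\delta_0$,*
$$\frac{c\,r}{\log(1/\delta)}\le\mathcal E(N,D,\gamma)\le C\,r\sqrt\ell,\qquad r=\min\{N^{1/4}\delta^{1/2},\delta^{1/3}\}.$$
*The upper bound is achieved by plans.*

It follows at once from Theorems 2, 3 and 4 below.

### 3.1 Link to the Dual MDP and Discussion

Patience does not help agents who have no memory.

**Proposition 1.** *There is an SPG with two agents, two states and diameter at most $2$ in which, for every $\gamma\ge0.999$, every Markov profile, stationary or not, has error at least $1/1500$.*

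Call a plan *$\beta$-balanced* if, for some vector $w$ and every state sequence starting at $s_0$,
$$\Big\|\sum_t\rho_tF(\pi(s_0,\dots,s_t))-w\Big\|_\infty\le\beta .$$
For balanced plans the reduction to the dual MDP is valid. This is where we use state transitivity.

**Lemma 1.** *A $\beta$-balanced plan has error at most $B^\star(s_0)-B^\pi(s_0)+2\beta$.*

Both constructions take their target $w$ from the dual MDP. A law $\mu$ on $\mathcal S\times\mathcal A$ is *invariant* if $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)P(s'|s,a)$ for all $s'$. Fix an invariant $\mu$ that maximises the mean $\mu(\phi)$; finding one is a linear program. Put
$$g=\mu(\phi),\qquad w=\mu(F),\qquad f=F-w,\qquad \tilde f=(f,-f)\in[-1,1]^{2N}.$$
For a probability vector $\lambda\in\mathbb R^{2N}$, let $a_\lambda$ minimise $\lambda\cdot\tilde f(a)$. The minimum is at most $0$ because $\mu(\tilde f)=0$.

## 4 Planning with Many Agents

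The first plan keeps weights $\lambda$, which track the coordinates of $\tilde f$ that are running high, and a credit $d$. As the credit falls, it plays $a_\lambda$ more often and charges a higher price for imbalance. Set
$$\varepsilon=(\delta\ell)^{1/3},\qquad L=\lceil 8D/\varepsilon\rceil,\qquad Q=16/\varepsilon,\qquad m(d)=\frac Qd-1+\frac{2Q}{d^2}.$$

**Algorithm 1 (priced dual MDP).** Start with $\lambda$ uniform and $d=Q$. In each block of $L$ steps:

1. Prescribe $a_\lambda$ for the first $k=\min\{L,\lceil4L/d\rceil\}$ steps.
2. For the rest, follow an optimal $(L-k)$-step policy for the reward $\phi-m(d)\,\lambda\cdot\tilde f$.
3. Let $X$ be the block average of $\tilde f$ over the *prescribed* joint actions. Update
$$d'=\min\{Q,\ d+\varepsilon-\lambda\cdot X\},\qquad \lambda_j'=(1-\varepsilon^2)\frac{\lambda_j(1+\varepsilon X_j)}{1+\varepsilon\lambda\cdot X}+\frac{\varepsilon^2}{2N}.\tag{1}$$

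Every agent can run this from the states alone, at the cost of one finite-horizon dynamic program per block.

**Theorem 2.** *Every SPG has a $C(\delta\ell)^{1/3}$-perfect plan. When $\varepsilon\le1/4$, Algorithm 1 is one.*

**Continuous spaces.** Theorem 2 also holds for compact metric state and action spaces, with $\phi,F$ continuous and $P$ weakly continuous. In place of the diameter bound, assume either of the following:

- The dynamics are deterministic, and any state can be reached from any other within $D$ steps.
- Any two laws $P(\cdot|s,a)$ are within total variation distance $1-1/D$.

## 5 Planning with Few Agents

Algorithm 1 changes policy in every block. With few agents it is cheaper to follow one policy and restart only when needed. Consider the chain on pairs $u=(s,a)$ in the support of $\mu$, with kernel
$$K\big((s,a),(s',a')\big)=P(s'|s,a)\,\mu(a'|s').$$
It preserves $\mu$, but may mix arbitrarily slowly. Write $f(u)=f(a)$, and let $\nu$ be the density of $\mathcal N(0,\sigma^2I_N)$.

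**Algorithm 2 (Gaussian restarts).** Draw $(z_0,u_0)\sim\nu\otimes\mu$. At step $k$, put $y_k=z_k+f(u_k)$ and define the law $p_k(u)\propto\mu(u)\,\nu(y_k-f(u))$. Then, with fresh randomness for each draw:

1. Draw $\tilde u_k\sim p_k$ and set $z_{k+1}=y_k-f(\tilde u_k)$.
2. With probability $\min\{1,\mu(u_k)/p_k(u_k)\}$ set $u_k^\circ=u_k$. Otherwise *restart*: draw $u_k^\circ$ from the law proportional to $(\mu-p_k)_+$.
3. Draw $u_{k+1}\sim K(u_k^\circ,\cdot)$.

The next lemma shows that rare restarts turn the sums along the chain into sums of independent terms, up to a Gaussian remainder.

**Lemma 2.** *For every $n$, the variables $z_n,u_n,\tilde u_0,\dots,\tilde u_{n-1}$ are independent, with $z_n\sim\nu$ and all the others distributed as $\mu$. Moreover,*
$$\sum_{k<n}f(u_k)=z_n-z_0+\sum_{k<n}f(\tilde u_k).\tag{2}$$
*The conditional probability $\chi_k$ of a restart at step $k$ is at most $(|z_k\cdot f(u_k)|+N)/\sigma^2$.*

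In the game, a restart is carried out by travelling to the new state, which takes at most $D$ steps on average. The resulting loss is about $D\sqrt N/\sigma$, and the imbalance is about $\sigma/T$. Equating the two gives the second rate.

**Theorem 3.** *For every SPG and initial state, some plan has error at most $CN^{1/4}(\delta\ell)^{1/2}$.*

## 6 A Matching Lower Bound

Let $n=4^j$ be the largest power of $4$ that is at most $\min\{N-1,\delta^{-2/3}\}$.

**States.** Let $\mathcal S\subset\{\pm1\}^n$ consist of the rows of the Hadamard matrix $(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes j}$ and their negatives. Then
$$\Big|\sum_is_i\Big|=\sqrt n\ \text{ for all } s\in\mathcal S;\qquad \mathbb Ex=0,\ \ \mathbb Exx^\top=I\ \text{ for } x \text{ uniform on }\mathcal S.\tag{3}$$
Give $\mathcal S$ a group law $\oplus$ through any bijection with $\mathbb Z_{2n}$. Adjoin a new neutral element $\bot$, meaning "no proposal". A sum equals $\bot$ only when all its terms do.

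**Actions and rewards.** Agent $i\le n$ chooses $a^i\in\mathcal S\cup\{\bot\}$, and agent $N$ chooses $b\in\mathcal S$. Any other agent has one action. Put
$$\phi=\mathbf 1\{b=s,\ a^1=\dots=a^n=\bot\},\qquad F_i=\frac{1+b_i}2\ \ (i\le n),\qquad F_i=0\ \ (i>n).$$

**Transitions.** Let $h=2/D$, $q=1/(100\sqrt n)$ and $\kappa=hq$. Nature draws independent $\omega_t$, equal to an idle symbol $*$ with probability $1-h$, equal to $\bot$ with probability $h(1-q)$, and uniform on $\mathcal S$ with probability $\kappa$. If $\omega_t\ne*$ and $\omega_t\oplus a^1\oplus\dots\oplus a^n\ne\bot$, the state moves to this sum. Otherwise it stays.

A lone proposal succeeds with probability at least $h(1-q)\ge1/D$, so the diameter is at most $D$. Also $B^\star=1$. Agent $i$ gains by occasionally proposing a state with $s_i=1$. By orthogonality, no single choice of $b$ can cancel these gains for many agents at once.

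**Theorem 4.** *If $\delta\le\delta_0$, every profile in this game has error at least $c\,r/\log(1/\delta)$ from every initial state.*

## 7 Conclusion

For patient agents who remember the states, the dual MDP of a communicating SPG yields an approximate equilibrium even though no action is observed. We have determined the worst-case error up to logarithmic factors. For $N\ge\delta^{-2/3}$ this rate is attained after every history. For smaller $N$ we attain it only from the initial state, and the best rate for perfect plans in that range remains open. Our plans assume that the game is known.

## References

- Bouchard-Côté, A., Vollmer, S. and Doucet, A. The bouncy particle sampler. *JASA*, 2018.
- Cheung, W. C. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.
- Escobar, J. and Toikka, J. Efficiency in games with Markovian private information. *Econometrica*, 2013.
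- Etesami, S. R. High-probability Nash regret for decentralized learning in Markov $\alpha$-potential games. arXiv:2609.14959, 2026.
- Fardno, F. and Zahedi, S. M. Beyond theorems: a counterexample to potential Markov game criteria. arXiv preprint, 2024.
- Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.
- Fudenberg, D. and Yamamoto, Y. The folk theorem for irreducible stochastic games with imperfect public monitoring. *Journal of Economic Theory*, 2011.
- Guo, X., Li, X., Maheshwari, C., Sastry, S. and Wu, M. Markov $\alpha$-potential games. arXiv preprint, 2023.
- Herbster, M. and Warmuth, M. Tracking the best expert. *Machine Learning*, 1998.
- Hörner, J., Sugaya, T., Takahashi, S. and Vieille, N. Recursive methods in discounted stochastic games. *Econometrica*, 2011.
- Jackson, M. and Sonnenschein, H. Overcoming incentive constraints by linking decisions. *Econometrica*, 2007.
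- Leonardos, S., Overman, W., Panageas, I. and Piliouras, G. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.
- Liu, Y. P., Sah, A. and Sawhney, M. A Gaussian fixed point random walk. arXiv:2104.07009, 2021.
- Mguni, D., Wu, Y., Du, Y., Yang, Y., Wang, Z., Li, M., Wen, Y., Jennings, J. and Wang, J. Learning in nonzero-sum stochastic games with potentials. *ICML*, 2021.
- Neely, M. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

# Supplementary Material

## A Proof of Theoretical Results

### A.1 Auxiliary Results

**Lemma A.** *If $(x_t)$ is bounded and $\sum_{t<n}x_t\le an+b$ for all $n\ge1$, then $\sum_t\rho_tx_t\le a+b/T$.*

*Proof.* Use $\sum_t\rho_tx_t=\sum_{n\ge1}(1-\gamma)^2\gamma^{n-1}\sum_{t<n}x_t$. ∎

**Lemma B.** *Let $V_k$ be the optimal $k$-step expected total of a reward $\psi$ on $\mathcal S\times\mathcal A$, and write $\operatorname{osc}\psi=\max\psi-\min\psi$. For every $s$,*
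$$V_k(s)\ge k\mu(\psi)-D\operatorname{osc}\psi,\qquad B^\star(s)\le g+\delta.$$

*Proof.* From $s$, travel to $s'$ and then follow its optimal $k$-step policy until time runs out. Relative to $V_k(s')$, this loses at most $\operatorname{osc}\psi$ per step of travel. Hence
$$\operatorname{osc}V_k\le D\operatorname{osc}\psi.\tag{4}$$
Starting from $\mu$ and playing $\mu(a|s)$ shows that $\max V_k\ge k\mu(\psi)$. This gives the first claim.

Now take $\psi=\phi$. Repeating optimal $k$-step policies achieves a long-run average of at least $\min V_k/k$. Every limit point of the expected state-action frequencies is invariant, so $\min V_k\le kg$. Thus $V_k\le kg+D$ by (4), and Lemma A gives the second claim. ∎

**Lemma C.** *Let $\varepsilon\le1/4$ and $X_k\in[-1,1]^{2N}$, and update $\lambda_k$ by (1) from the uniform vector. For every interval $I$ of indices and every $j$,*
$$\sum_{k\in I}X_{k,j}\le\sum_{k\in I}\lambda_k\cdot X_k+3\varepsilon|I|+\varepsilon^{-1}\log(2N/\varepsilon^2).$$

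*Proof.* For $y\ge-1/2$ we have $y-y^2\le\log(1+y)\le y$. Therefore
$$\log\lambda_{k+1,j}-\log\lambda_{k,j}\ge\varepsilon(X_{k,j}-\lambda_k\cdot X_k)-3\varepsilon^2.$$
Sum over $I$ and use $\varepsilon^2/(2N)\le\lambda_{k,j}\le1$. ∎

**Lemma D** (Freedman, 1975). *Let $M$ be a martingale with $M_0=0$, increments at most $b$ in absolute value, and conditional variances summing to at most $V$. Then $\Pr(\sup_t|M_t|>1)\le2\exp(-1/(2V+2b))$.*

### A.2 Proof of Main Results

#### Proof of Lemma 1

Whatever agent $i$ does, the others play their components of $\pi(s_0,\dots,s_t)$. Since $F_i$ depends only on those components, its discounted average is within $\beta$ of $w_i$, with or without a deviation. The expected discounted potential under a deviation is at most $B^\star(s_0)$. So the gain is at most $B^\star(s_0)-B^\pi(s_0)+2\beta$. ∎

#### Proof of Theorem 2

Every error is at most $2$, so assume $\varepsilon\le1/4$. The choice of $\varepsilon$ gives
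$$\delta\le\varepsilon,\qquad \log(2N/\varepsilon^2)\le\ell,\qquad \log Q\le C\ell,\qquad L\ell/\varepsilon\le9\varepsilon T.\tag{5}$$
In a given block, write $x=\lambda\cdot X$ and $\Delta=-\lambda\cdot\tilde f(a_\lambda)\in[0,1]$, so that $-\Delta\le x\le1$. If $d\le4$, then $k=L$ and $d'\ge d+\varepsilon$. If $d>4$, then $d'\ge3$. Thus $3\le d\le Q$ along every state sequence.

**Balance.** By (1), $x\le\varepsilon+d-d'$. So the sum of $x$ over any interval $I$ of blocks is at most $\varepsilon|I|+Q$. Apply Lemma C and allow for two incomplete blocks. In every window of $n$ steps, on every state sequence, the prescribed actions satisfy
$$\Big\|\sum f(a_t)\Big\|_\infty\le4\varepsilon n+L(2+Q+\ell/\varepsilon)\le4\varepsilon n+C\varepsilon T.$$
By Lemma A, every continuation plan is $C\varepsilon$-balanced.

**Potential.** Define $\Psi(d)=Q\log(Q/d)+d-Q$ for $d>0$. This function is nonnegative, decreases on $(0,Q]$ and vanishes at $Q$. Let $\bar\phi$ be the block average of $\phi$. We claim that, from any state and any memory at the start of a block, obedient play satisfies
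$$\mathbb E\big[\bar\phi+\Psi(d)-\Psi(d')\big]\ge g-2\varepsilon.\tag{6}$$

If $d\le4$, then $\Psi(d)-\Psi(d')\ge\varepsilon(Q/5-1)\ge1$, and (6) holds.

Let $d>4$ and put $z=\varepsilon-x\ge-d/2$. Since $x^2\le|x|\le x+2\Delta$, we have $z^2\le2\varepsilon^2+2x+4\Delta$. Also $\Psi(d')\le\Psi(d+z)$. Hence
$$\Psi(d')-\Psi(d)\le-\Big(\frac Qd-1\Big)z+\frac{Qz^2}{d^2}\le-\frac{16}d+\varepsilon+\frac{32\varepsilon}{d^2}+\frac{4Q\Delta}{d^2}+m(d)x.$$
Write $x=-\theta\Delta+y$, where $\theta=k/L\in[4/d,\,4/d+1/L]$ and $y$ is the contribution of the last $L-k$ steps. We have $m(d)\theta\ge4Q/d^2-4/d$ and $32\varepsilon/d^2\le2/d$. Therefore
$$\Psi(d')-\Psi(d)\le-\frac{10}d+\varepsilon+m(d)y.\tag{7}$$

The reward in step 2 has $\mu$-mean $g$. Its oscillation is at most $1+2Q/d$, because $0\le m(d)\le2Q/d$ and each coordinate of $\tilde f$ has oscillation at most $1$. Lemma B and $\phi\ge0$ give
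$$\mathbb E[\bar\phi-m(d)y]\ge(1-\theta)g-\frac DL\Big(1+\frac{2Q}d\Big)\ge g-\frac8d-\frac\varepsilon4.$$
Together with (7), this proves (6).

After any history, sum (6) over the complete blocks contained in the next $n$ steps. Since $0\le\Psi\le Q\log Q$ on $[3,Q]$, the expected total potential over these steps is at least
$$(g-2\varepsilon)n-2L-LQ\log Q\ge(g-2\varepsilon)n-C\varepsilon T,$$
where we used (5). By Lemmas A and B, the continuation plan is within $C\varepsilon$ of $B^\star$. Lemma 1 completes the proof. ∎

**The continuous case.** The invariant laws form a nonempty weakly compact set, so $\mu$ exists. Finite-horizon values are jointly continuous in $(s,\lambda,d)$, so the optimisers in Algorithm 1 can be chosen Borel. The diameter entered only through (4). Under deterministic controllability, the proof of (4) is unchanged. Under the total variation condition, (4) follows from $\operatorname{osc}V_{k+1}\le\operatorname{osc}\psi+(1-1/D)\operatorname{osc}V_k$. The rest of the argument applies as written.

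#### Proof of Lemma 2

Assume the independence statement at step $k$. By Bayes' rule, the law of $u_k$ given $y_k$ is $p_k$. So the law of $u_k^\circ$ given $y_k$ is $\min(p_k,\mu)+(\mu-p_k)_+=\mu$.

Given $y_k$, the draw $\tilde u_k$ is independent of $u_k$ and of steps 2 and 3. Since $\mu K=\mu$, it follows that $u_{k+1}\sim\mu$ independently of $(y_k,\tilde u_k)$. The pair $(y_k,\tilde u_k)$ has the same law as $(y_k,u_k)$, so $(z_{k+1},\tilde u_k)\sim\nu\otimes\mu$.

The three new variables depend only on $(z_k,u_k)$ and fresh randomness, so they are jointly independent of $\tilde u_0,\dots,\tilde u_{k-1}$. This completes the induction. Summing $z_{k+1}-z_k=f(u_k)-f(\tilde u_k)$ gives (2).

Finally, $\mu(f)=0$ and $\|f\|_2^2\le N$, so Jensen's inequality gives $\sum_u\mu(u)\nu(y-f(u))\ge\nu(y)e^{-N/(2\sigma^2)}$. Hence
$$\log\frac{p_k(u_k)}{\mu(u_k)}\le\log\frac{\nu(z_k)}{\nu(y_k)}+\frac N{2\sigma^2}\le\frac{z_k\cdot f(u_k)+N}{\sigma^2}.$$
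The bound on $\chi_k$ follows from $1-e^{-x}\le x$. ∎

#### Proof of Theorem 3

Put $\varepsilon=N^{1/4}(\delta\ell)^{1/2}$ and $\sigma^2=\sqrt N\,DT$. We may assume $\varepsilon\le1/4$. Then
$$\sigma\sqrt\ell=\varepsilon T,\qquad \frac{D\sqrt{N\ell}}\sigma=\varepsilon,\qquad \frac{DN}{\sigma^2}\le\varepsilon^2,\qquad D\ell\le\varepsilon^2T.\tag{8}$$
We first use a shared random seed and remove it at the end.

**Running Algorithm 2 in the game.** Travel to the state of $u_0$. At the state of $u_k$, prescribe its action, and call this *regular step $k$*.

- If there is no restart, take the state that the game produces as the state of $u_{k+1}$, and draw its action from $\mu(\cdot|s)$.
- If there is a restart, simulate $u_{k+1}$ and travel to its state.

Under obedient play, $(z_k,u_k)$ has the law described in Lemma 2.

Let $J_n$ be the total length of the trips preceding regular steps $0,\dots,n-1$. At most $J_n$ of the first $n$ steps of the game are travel steps. Therefore
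$$\Big\|\sum_{t<n}f(a_t)-\sum_{k<n}f(u_k)\Big\|_\infty\le2J_n,\qquad \sum_{t<n}\phi(s_t,a_t)\ge\sum_{k<n}\phi(u_k)-J_n.\tag{9}$$
Lemma 2 gives $\mathbb E\chi_k\le\sqrt N/\sigma+N/\sigma^2$, so $\mathbb EJ_n\le D+2\varepsilon n$ by (8). Since $\mathbb E\phi(u_k)=g$, Lemma A shows that the expected discounted potential is at least $g-2\varepsilon-\delta$.

**Concentration.** Let $H=\lceil T\ell\rceil\le e^{2\ell}$. For a large enough $C$, with probability at least $1-e^{-\ell}$, the following hold for all $n\le H$:

1. $\|z_n\|_\infty\le C\sigma\sqrt\ell$ and $|z_n\cdot f(u_n)|\le C\sigma\sqrt{N\ell}$.
2. $\|\sum_{k<n}f(\tilde u_k)\|_\infty\le C\sqrt{n\ell}$.
3. The number $U_n$ of restarts at steps $k<n$ is at most $2\sum_{k<n}\chi_k+C\ell$.
4. The first $n$ trips have total length at most $CD(n+\ell)$.

Items 1 and 2 follow from Lemma 2, Gaussian and Hoeffding tail bounds, and a union bound. Item 3 holds because $\exp(U_n-2\sum_{k<n}\chi_k)$ is a supermartingale.

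For item 4, a trip ends within $\lceil2D\rceil$ steps with probability at least $1/2$ from any state. Its length $\tau$ therefore satisfies $\mathbb E[e^{\tau/(12D)}\mid\text{past}]\le2$. The exponential Markov inequality gives the claim.

On this event, (8) gives $D\chi_k\le C\varepsilon$, and so $J_n\le C(\varepsilon n+D\ell)\le C\varepsilon(n+T)$. Also $\sqrt{n\ell}\le\varepsilon(n+T)$. By (2) and (9), for an absolute constant $C_1$,
$$\Big\|\sum_{t<n}f(a_t)\Big\|_\infty\le C_1\varepsilon(n+T)\tag{10}$$
for all $n\le H$.

**The alarm.** Abandon the procedure as soon as the prescribed actions violate (10) for some $n$. Also abandon it if a regular step without a restart leads to a state of $\mu$-measure zero, which does not happen under obedient play.

From then on, ignore the states and prescribe $a_{\lambda_0},a_{\lambda_1},\dots$, where $\lambda_0$ is uniform and $\lambda_k$ is updated by (1) with $X_k=\tilde f(a_{\lambda_k})$. Here $\lambda_k\cdot X_k\le0$. By Lemma C and (8), the sum of $f$ over the first $n$ of these steps has sup norm at most $3\varepsilon n+\varepsilon T$.

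Thus (10) holds with a larger constant for every $n$, every seed and every state sequence. By Lemma A, each seed defines a $C\varepsilon$-balanced plan.

Under obedient play, the alarm costs at most $e^{-\ell}+\gamma^H\le2e^{-\ell}\le\varepsilon$ in expected potential. Some seed therefore has $B^\pi(s_0)\ge g-3\varepsilon-\delta$. Lemmas B and 1 complete the proof. ∎

#### Proof of Theorem 4

Put $r_0=n^{1/4}\delta^{1/2}$, $\Lambda=\log(1/\delta)$ and
$$\alpha=\frac{r_0}{100\Lambda},\qquad \beta=\frac{\alpha q}{1-q}\le\frac\alpha{99}.$$
The choice of $n$ gives
$$r/2\le r_0\le\delta^{1/3},\qquad r_0\sqrt n\le1,\qquad \kappa T=\frac1{50r_0^2}.\tag{11}$$
In particular, $T$ and $\kappa T$ are as large as we wish when $\delta_0$ is small.

Fix a profile with error $\epsilon$, and write $\phi_t=\phi(s_t,a_t)$. Play at time $t$ is a function of the seeds and $\omega_0,\dots,\omega_{t-1}$. All expectations below refer to obedient play. Since $B^\star=1$, we have $\sum_t\rho_t\mathbb E[1-\phi_t]\le\epsilon$.

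**Step 1: the agents seldom override nature.** Let $\bar s_t$ be the last of $\omega_0,\dots,\omega_{t-1}$ that lies in $\mathcal S$, or $s_0$ if there is none.

Suppose $s_t\ne\bar s_t$. Then there is a last time $k<t$ at which someone made a proposal and $\omega_k\ne*$. None of $\omega_{k+1},\dots,\omega_{t-1}$ lies in $\mathcal S$, since such a draw would reunite the two paths. Hence
$$\Pr(s_t\ne\bar s_t)\le\sum_{k<t}\mathbb E[1-\phi_k]\,h(1-\kappa)^{t-1-k}.$$
Sum with the weights $\rho_t\le\rho_k$, and use $\Pr(b_t\ne s_t)\le\mathbb E[1-\phi_t]$. This gives
$$\sum_t\rho_t\Pr(b_t\ne\bar s_t)\le\epsilon+\epsilon/q\le200\sqrt n\,\epsilon.\tag{12}$$

**Step 2: the deviations.** At each time $t<T_0=\lceil T\rceil$, agent $i\le n$ adds an independent $\zeta_t$ to its prescribed action. Here $\zeta_t=\bot$ with probability $1-\beta$, and otherwise $\zeta_t$ is uniform on $\{x\in\mathcal S:x_i=1\}$. The agent continues to run its strategy as though it had played the prescribed actions.

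The states and prescribed actions are then exactly those of obedient play with noise $\omega_t\oplus\zeta_t$, where $*\oplus\zeta=*$. This noise has density $1+\eta_i$ with respect to the law of $\omega_t$, where
$$\eta_i(*)=0,\qquad \eta_i(\bot)=-\beta,\qquad \eta_i(x)=\alpha(1+x_i)\quad(x\in\mathcal S).$$
Let $Z_{i,t}=\prod_{k<\min(t,T_0)}(1+\eta_i(\omega_k))$, a martingale with mean $1$. The actual potential differs from the prescribed one only when $\zeta_t\ne\bot$. Since the deviation gains at most $\epsilon$,
$$\epsilon\ge-\beta+\sum_t\rho_t\,\mathbb E\Big[(Z_{i,t}-1)\Big(\phi_t+\tfrac12(b_{t,i}-\bar s_{t,i})+\tfrac12\bar s_{t,i}\Big)\Big].\tag{13}$$

**Step 3: the likelihood ratios are nearly orthogonal to every state.** For $s\in\mathcal S$, define the martingale
$$M_t(s)=n^{-1/2}\sum_i(Z_{i,t}-1)s_i.$$
Let $\Omega$ be the event that $|Z_{i,t}-1|\le1$ and $|M_t(s)|\le1$ for all $i,s,t$. Stop these $3n$ martingales at the first violation.

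Before stopping, $A=n^{-1/2}\sum_iZ_{i,t}s_i$ satisfies $|A|\le2$ by (3). For $t<T_0$, the next increment of $M(s)$ is $0$ if $\omega_t=*$, and $-\beta A$ if $\omega_t=\bot$. If $\omega_t=x\in\mathcal S$, it is
$$\alpha A+\alpha n^{-1/2}\sum_iZ_{i,t}s_ix_i.$$
So the increment is at most $4\alpha\sqrt n$ in absolute value. By (3), its conditional variance is
$$h(1-q)\beta^2A^2+\kappa\alpha^2\Big(A^2+\frac1n\sum_iZ_{i,t}^2\Big)\le12\kappa\alpha^2.$$
The same two bounds hold for $Z_i$, since $|\eta_i|\le2\alpha$ and $\mathbb E\eta_i^2\le3\kappa\alpha^2$.

By (11), Lemma D applies with $b=1/(25\Lambda)$ and $V=12\kappa\alpha^2T_0\le10^{-4}/\Lambda$. Thus $\Pr(\Omega^c)\le6n\delta^{10}\le\delta^4$. Also $\mathbb EZ_{i,t}^2\le\exp(3\kappa\alpha^2T_0)\le2$. By Cauchy–Schwarz,
$$\mathbb E\big[|Z_{i,t}-1|\,\mathbf 1_{\Omega^c}\big]\le\delta^2.\tag{14}$$

**Step 4: the three terms of (13).** For the first term, (14) gives
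$$\mathbb E[(Z_{i,t}-1)\phi_t]=-\mathbb E[(Z_{i,t}-1)(1-\phi_t)]\ge-\mathbb E[1-\phi_t]-\delta^2.$$
It contributes at least $-\epsilon-\delta^2$.

For the second term, average over $i\le n$:
$$\frac1{2n}\sum_i\mathbb E[(Z_{i,t}-1)(b_{t,i}-\bar s_{t,i})]=\frac{\mathbb E[M_t(b_t)-M_t(\bar s_t)]}{2\sqrt n}\ge-\frac{\Pr(b_t\ne\bar s_t)}{\sqrt n}-\delta^2.$$
By (12), it contributes at least $-200\epsilon-\delta^2$ on average.

For the third term, let $m_t=\mathbb E[Z_{i,t}\bar s_{t,i}]$ and $d_t=m_t-\mathbb E\bar s_{t,i}$. For $t<T_0$,
$$m_{t+1}=(1-\kappa-\kappa\alpha)m_t+\kappa\alpha,\qquad d_{t+1}=(1-\kappa)d_t+\kappa\alpha(1-m_t).$$
For $t\ge T_0$ we have $d_{t+1}=(1-\kappa)d_t$. Since $d_0=0$ and $m_t\le1$, every $d_t$ is nonnegative.

By induction, $m_t\le\alpha+(1-\kappa)^t$ for $t\le T_0$. For small $\delta_0$, this gives $m_t\le1/4$ when $T/4\le t\le T$. Hence, for $T/2\le t\le T$,
$$d_t\ge\tfrac34\alpha\big(1-(1-\kappa)^{T/4-1}\big)\ge\alpha/2.$$
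The total weight $\rho_t$ of these times tends to $e^{-1/2}-e^{-1}>1/5$ as $T\to\infty$. So the third term contributes at least $\alpha/20$.

Averaging (13) over $i$ now yields
$$202\,\epsilon\ge\frac\alpha{20}-\frac\alpha{99}-2\delta^2\ge\frac\alpha{30},$$
where the last step uses $\alpha\ge\sqrt\delta/(100\Lambda)$ and small $\delta_0$. Since $\alpha\ge r/(200\Lambda)$, the theorem follows. ∎

#### Proof of Proposition 1

Take the game of Sec. 6 with $N=D=2$, so that $\mathcal S=\{\pm1\}$ and $\kappa=q=1/100$. Let a Markov profile have error $\epsilon$. Inequality (12) did not require $\delta$ to be small. Together with $\sum_t\rho_t\mathbb E\bar s_t\le100/T$, it gives
$$v_1\le\tfrac32+50/T+200\epsilon.$$

Let $p_t$ be the probability that agent 2 plays $-1$ in state $+1$ at time $t$. Under obedient play $\Pr(s_t=1)\ge q/2$ for $t\ge1$, so $\sum_{t\ge1}\rho_tp_t\le200\epsilon$.

Now let agent 1 propose $+1$ in state $-1$ and make no proposal in state $+1$. Then $\Pr(s_t=1)\ge0.99$ for $t\ge1$. The numbers $p_t$ are unchanged, because agent 2 is Markov. The deviation earns at least $1.98-2/T-400\epsilon$. Hence $601\epsilon\ge0.48-52/T$, which gives $\epsilon\ge1/1500$ for $T\ge1000$. ∎
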